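# FedQD: The Optimal Trade-Off Between Training Time and Residual Error in Semi-Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— The convergence bound of the semi-asynchronous mechanism FedSA has a geometric term, governed by the largest staleness, and a residual error, proportional to the spread $\zeta^2$ of the local gradients at the optimum. We determine the best possible bound under the same smoothness and strong convexity assumptions, for all worker speeds, data sizes and values of $\zeta$. Reducing the distance to the optimum from $R$ to $\epsilon$ takes time of order $P(\epsilon)+\int_\epsilon^R h(P(r))\,dr/r$. Here $P(r)$ is a quantile of the workers' preparation times, selected by $\zeta/r$, and $h$ is the root of an explicit scalar equation. The optimal loss gap is the optimal squared distance multiplied by an explicit curvature factor. We attain both with FedQD, an accelerated semi-asynchronous mechanism that admits workers by a growing quantile deadline. We also prove lower bounds for every randomized mechanism. The bounds match up to universal constant factors in time and accuracy, with no logarithmic loss.**

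***Index Terms*— Federated learning, semi-asynchronous mechanism, heterogeneity, non-IID, acceleration, lower bound.**

## I. Introduction

In federated learning (FL), a parameter server minimizes $F=\sum_{i=1}^N\beta_iF_i$, where worker $v_i$ holds a fraction $\beta_i$ of the data and has local loss $F_i$. Suppose each $F_i$ is $L$-smooth and $\mu$-strongly convex. Write $\kappa=L/\mu$, and let $\mathbf w^*$ minimize $F$. Three factors then determine the training time.

- **Edge Heterogeneity:** The workers need different times $p_1\le\dots\le p_N$ to answer the server.
- **Non-IID Data:** The local minimizers differ. We measure this by an upper bound $\zeta^2$ on $\sum_i\beta_i\|\nabla F_i(\mathbf w^*)\|^2$.
- **Target Accuracy:** Fast workers alone can find a rough model, but an accurate model needs the data of slow workers.

Ma et al. [1] proposed FedSA, which aggregates the first $M$ local models to arrive in each round. Their Theorem 1 states that

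$$\mathbb E[F(\mathbf w_K)]-F(\mathbf w^*)\le\rho^K\big(F(\mathbf w_0)-F(\mathbf w^*)\big)+\delta,\tag{1}$$

$$\rho=\big[1-2\alpha\lambda\tilde\beta(\mu-\tilde\eta L^2)\big]^{\frac1{1+\tau_{max}}},\qquad\delta=\frac{\tilde\eta L\zeta^2}{2\tilde\beta(\mu-\tilde\eta L^2)}.$$

Here $\alpha=M/N$, $\tilde\beta$ is the smallest data share of $M$ workers, and $\tau_{max}$ is the largest staleness. The mean and maximum learning rates satisfy $\lambda\le\tilde\eta<\mu/L^2$. Smaller learning rates reduce $\delta$ at the cost of a longer training time. We ask for the best such trade-off over all mechanisms.

Earlier results are of three types, and Table I lists the main ones. The works [5]–[7] allow stochastic gradients. We compare with them at zero noise, which is the setting of [1].

**TABLE I. Training time with exact gradients ($\tilde O$ hides logarithms)**

| Mechanism | Data | Training time |
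|---|---|---|
| FedSA [1] | Any $\zeta$ | Eq. (1), with a residual error |
| Delay-tolerant gradient method [4] | Any $\zeta$ | $\tilde O(p_N\kappa)$ |
| Synchronous acceleration [2], accelerated Malenia [5], [6] | Any $\zeta$ | $\tilde O(p_N\sqrt\kappa)$ |
| Accelerated Rennala [5], [6] | Identical losses | $\tilde O(p_1\sqrt\kappa)$ |
| Rennala [6] | $\zeta=0$ | $\tilde O(p_1\kappa)$ |
| FedQD | Any $\zeta$ | Eq. (4), optimal for each $\zeta$ |

The first type covers arbitrary data and pays for the slowest worker [2], [4]–[6]. The time $p_N\sqrt\kappa$ is optimal up to logarithms when only the global loss is assumed smooth and strongly convex [6]. Speed-dependent learning rates, similar to those of FedSA, are analyzed for non-convex losses in [7], where the bound also contains $p_N$. Lower bounds in terms of $\zeta$ are known for synchronous workers [3].

The second type pays only for fast workers but needs matching data. Tyurin [6] achieves this when the local losses share their minimizers and satisfy a Polyak–Łojasiewicz condition. In our setting this means $\zeta=0$. Reisizadeh et al. [8] start with fast workers and add slower ones as the accuracy improves, for samples drawn from one distribution.

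The third type updates different parts of a problem at different rates. Gradient sliding [9] does this for two smooth terms. Zhang and Jaillet [10] do it for many dual blocks of a saddle-point problem. They obtain sublinear rates governed by weighted moments of the update periods.

To our knowledge, the optimal training time for $0<\zeta<\infty$ was not known. Our contributions are as follows.

- We design FedQD and bound its distance to the optimum and its loss gap (Theorem 1).
- We prove that no randomized mechanism improves either bound by more than constant factors in time and accuracy (Theorem 2). This holds for every choice of $p_i$, $\beta_i$, $\kappa>1$ and $\zeta$.
- We exhibit speeds for which the optimal time is smaller, by a factor of order $\sqrt N$, than any guarantee that ignores $\zeta$.
- In the round model of [1], we remove $\delta$ and improve the dependence on the condition number from $\kappa^2$ to $\sqrt\kappa$.

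Several ingredients come from earlier work. The growing set of workers is from [8]. The use of one proximal term per time scale is from [10], and we combine it with the standard analysis of accelerated methods [2], [11]. The lower bound uses chain functions [2], with flat regions and random rotations as in [12], [13]. Its new component is a chain whose links have worker-dependent lengths and whose load moves gradually to slower workers, so that the costs of all accuracy levels add up under a single budget $\zeta$.

## II. FedQD Mechanism and Problem Formulation

### A. Federated Learning

The workers $v_1,\dots,v_N$ have data shares $\beta_i>0$ with $\sum_i\beta_i=1$. At any time the server may send a point to an idle worker $v_i$. It receives the value and gradient of $F_i$ at that point within the *model preparation time* $p_i>0$. This is the fixed computation model of [5], [14]. As in the analysis of [1], one request yields one exact gradient. The server may also abort a request, as forced synchronization does in FedSA. Server computation takes no time.

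A *mechanism* is any measurable, possibly randomized rule, defined in every dimension, for choosing the requests and an output. It may know all scalar parameters of the problem. Table II collects the notation.

**TABLE II. Key notations**

| Symbol | Semantics |
|---|---|
| $\kappa$, $\ell$ | $L/\mu$ and $L-\mu$ |
| $R$ | Upper bound on the distance from $\mathbf w_0$ to $\mathbf w^*$ |
| $b(p)$ | Data share of the workers with $p_i\le p$ |
| $P(r)$ | Deadline needed for accuracy $r$ |
| $h(p)$ | Time scale of convergence under deadline $p$ |
| $\mathcal T(\epsilon)$ | Training time scale for accuracy $\epsilon$ |
| $\Lambda(T)$ | Curvature factor at time $T$ |

### B. Quantile Deadline

Let $b(p)=\sum_{i:p_i\le p}\beta_i$. For $r>0$, define

$$P(r)=\min\big\{p\in\{p_1,\dots,p_N\}:\ \zeta^2(1-b(p))\le\mu^2r^2\,b(p)\big\}.\tag{2}$$

Thus $P(r)$ is the data-weighted quantile of the preparation times at level $\zeta^2/(\zeta^2+\mu^2r^2)$. For $\zeta=\infty$ we set $P\equiv p_N$.

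Let $h(p)$ be the unique positive root $h$ of

$$(\kappa-1)\sum_{i=1}^N\beta_i\sinh^2\frac{\min\{p_i,p\}}{h}=1.\tag{3}$$

The left side decreases in $h$. It follows that $h(p)$ is nondecreasing and that $h(2p)\le2h(p)$. Hence $H(r)=h(P(r))$ is nonincreasing. Our bounds are expressed through

$$\mathcal T(\epsilon)=P(\epsilon)+\int_\epsilon^RH(r)\frac{dr}r,\qquad\Lambda(T)=\mu+\ell\sum_{i=1}^N\beta_i\min\Big\{1,\frac{p_i^2}{T^2}\Big\}.\tag{4}$$

### C. Semi-Asynchronous Federated Learning With Quantile Deadlines (FedQD)

FedQD runs in phases. A phase has an initial model $\mathbf w^0$, a deadline $p\ge p_1$, a rate $\gamma>0$ and a duration $T'$. The workers with $p_i\le p$ participate, with weights $q_i=\beta_i/b(p)$. Sums involving $q_i$ range over these workers. The phase minimizes $G_p=\sum_iq_iF_i$.

Put

$$A(t)=\sinh^2(\gamma t),\qquad\nu_i=16\ell\,(e^{2\gamma p_i}-1)^2,\qquad\hat F_i=F_i-\tfrac\mu2\|\cdot\|^2.$$

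The server maintains a piecewise constant aggregate $\mathbf z(t)$ and the global model

$$\mathbf w(t)=\frac1{A(t)}\int_0^t\mathbf z\,dA,\qquad\mathbf w(0)=\mathbf w^0.$$

Each worker $v_i$ has its own time grid. We omit the superscript $i$ when only one worker is involved. Let $t_{-1}=0$ and $t_k=\min\{kp_i,T'\}$ for $0\le k\le\lceil T'/p_i\rceil$. For $k\ge1$, slot $k$ is $[t_{k-1},t_k)$. Set

$$A_k=A(t_k),\qquad a_k=A_k-A_{k-1},\qquad c_k=\nu_i(1+A_{k-1}).$$

The slot averages are $\mathbf z_k=a_k^{-1}\int_{t_{k-1}}^{t_k}\mathbf z\,dA$ for $k\ge1$, with $\mathbf z_{-1}=\mathbf z_0=\mathbf w^0$. The query point of slot $k$ is

$$\mathbf y_k=\frac{A_{k-2}\,\mathbf w(t_{k-2})+(A_k-A_{k-2})\,\mathbf z_{k-2}}{A_k}.\tag{5}$$

Its gradient, learning rate and local model are

$$\mathbf g_k=\nabla\hat F_i(\mathbf y_k),\qquad\eta_k=a_k/c_k,\qquad\mathbf x_k=\mathbf z_{k-1}-\eta_k\mathbf g_k.\tag{6}$$

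If $\mathbf x^i$ and $\eta^i$ belong to the slot of $v_i$ that contains $t$, the aggregate is

$$\mathbf z(t)=\frac{\sum_iq_i\mathbf x^i/\eta^i}{\mu+\sum_iq_i/\eta^i}.\tag{7}$$

**Algorithm 1** $\mathrm{Phase}(\mathbf w^0,p,\gamma,T')$

1. Start a clock at $-p$.
2. For each participant $v_i$ and each of its slots $k$, send $\mathbf y_k$ at time $(k-2)p_i$.
3. Whenever a slot of some worker begins, form its local model by Eq. (6) and update $\mathbf z$ by Eq. (7).
4. Return $\mathbf w(T')$.

The point $\mathbf y_k$ is known when it is sent, and the answer arrives by $t_{k-1}$. So a phase takes time $p+T'$. All integrals are finite sums, and the server stores $O(1)$ vectors per worker.

**Algorithm 2** FedQD with accuracy $\epsilon<R$ and time budget $T$

1. Let $S=\lceil\log_2(R/\epsilon)\rceil$, $r_s=2^{S-s}\epsilon$ and $P_s=P(r_s/2)$. Set $\hat{\mathbf w}=\mathbf w_0$.
2. Split $\{1,\dots,S\}$ into the maximal blocks on which $\lfloor\log_2(P_S/P_s)\rfloor$ is constant.
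3. For each block $\{s_0+1,\dots,s_1\}$ in increasing order, put $p=P_{s_1}$ and
$$\hat{\mathbf w}\leftarrow\mathrm{Phase}\Big(\hat{\mathbf w},\ p,\ \frac1{10h(p)},\ 25(s_1-s_0)h(p)\Big).$$
4. Put $p=T/3$. Return the output $\mathbf w_T$ of $\mathrm{Phase}(\hat{\mathbf w},p,\frac1{2p},p)$, applied to the losses
$$F_i+\tfrac12\big(48\Lambda(p)-\mu\big)\|\cdot-\hat{\mathbf w}\|^2$$
with $48\Lambda(p)$ in place of $\mu$ and with $\ell$ unchanged.

Line 3 reduces the distance to $\mathbf w^*$. Line 4 turns a small distance into a small loss gap.

### D. Problem Formulation

Let $\mathcal F$ be the set of instances, in any dimension, that satisfy the assumptions of Section III-A. For a time budget $T$, we want to find

$$\textbf{(P1)}:\quad E(T)=\inf_{\text{mechanisms}}\ \sup_{\mathcal F}\ \mathbb E[F(\mathbf w_T)]-F(\mathbf w^*).$$

The supremum also ranges over the response times, which are at most $p_i$ for worker $v_i$.

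## III. Convergence Analysis

### A. Assumptions

*Assumption 1 (Smoothness):* Every $\nabla F_i$ is $L$-Lipschitz.

*Assumption 2 (Strong Convexity):* Every $F_i$ is $\mu$-strongly convex, where $0<\mu<L$.

*Assumption 3 (Problem Size):* $\|\mathbf w_0-\mathbf w^*\|\le R$ and $\sum_i\beta_i\|\nabla F_i(\mathbf w^*)\|^2\le\zeta^2$.

The first two assumptions are those behind Eq. (1). The third only names two quantities that are finite for every instance.

### B. Analysis of Convergence Bound

We begin with a single phase.

**Lemma 1:** *If $\sum_iq_i\nu_i\le\mu$, then for every $\mathbf u$ the output of Alg. 1 satisfies*

$$G_p(\mathbf w(T'))-G_p(\mathbf u)\le\frac{\mu\|\mathbf w^0-\mathbf u\|^2}{2\sinh^2(\gamma T')}.\tag{8}$$

*If $\mathbf u$ minimizes $G_p$, then $\|\mathbf w(T')-\mathbf u\|\le\|\mathbf w^0-\mathbf u\|/\sinh(\gamma T')$.*

*Proof:* Fix a participant $v_i$. Let $\mathbf d_k=\mathbf z_k-\mathbf z_{k-1}$, so that $\mathbf d_0=\mathbf 0$, and define

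$$W_i=\sum_{k\ge1}\Big(a_k\langle\mathbf g_k,\mathbf z_k-\mathbf u\rangle+\frac{c_k}2\|\mathbf d_k\|^2\Big).$$

The function $\hat F_i$ is convex and $\ell$-smooth, and $A_k\mathbf w(t_k)=A_{k-1}\mathbf w(t_{k-1})+a_k\mathbf z_k$. Applying smoothness at $\mathbf y_k$ and then convexity gives

$$\begin{aligned}A_k\hat F_i(\mathbf w(t_k))\le{}&A_{k-1}\hat F_i(\mathbf w(t_{k-1}))+a_k\hat F_i(\mathbf u)+a_k\langle\mathbf g_k,\mathbf z_k-\mathbf u\rangle\\&+\frac{\ell A_k}2\|\mathbf w(t_k)-\mathbf y_k\|^2.\end{aligned}\tag{9}$$

By Eq. (5),

$$A_k(\mathbf w(t_k)-\mathbf y_k)=a_k\mathbf d_k+(A_k-A_{k-2})\mathbf d_{k-1}.$$

Since $\sinh(s+s')-\sinh s\le(e^{s'}-1)\cosh s$ for $s,s'\ge0$, we also have

$$\frac{(A_k-A_{k-2})^2}{A_k}\le4\big(\sqrt{A_k}-\sqrt{A_{k-2}}\big)^2\le4(e^{2\gamma p_i}-1)^2(1+A_{k-2})=\frac{c_{k-1}}{4\ell}.$$

So the last term of Eq. (9) is at most $\frac14(c_k\|\mathbf d_k\|^2+c_{k-1}\|\mathbf d_{k-1}\|^2)$. Summing over $k$ and using $A_0=0$, we obtain

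$$A(T')\big(\hat F_i(\mathbf w(T'))-\hat F_i(\mathbf u)\big)\le W_i.\tag{10}$$

Next, Eq. (7) is equivalent to

$$\mu\mathbf z+\sum_iq_i\Big(\mathbf g^i_k+\frac{c^i_k}{a^i_k}(\mathbf z-\mathbf z^i_{k-1})\Big)=\mathbf 0,$$

where $k$ is the current slot of $v_i$. Take the inner product with $\mathbf z-\mathbf u$ and integrate against $dA$ over $[0,T']$.

For the first term, use $2\langle\mathbf z,\mathbf z-\mathbf u\rangle=\|\mathbf z\|^2-\|\mathbf u\|^2+\|\mathbf z-\mathbf u\|^2$. By Jensen's inequality and $\mu\ge\sum_iq_i\nu_i$, its integral is at least

$$\frac{\mu A(T')}2\big(\|\mathbf w(T')\|^2-\|\mathbf u\|^2\big)+\sum_iq_i\sum_k\frac{\nu_ia^i_k}2\|\mathbf z^i_k-\mathbf u\|^2.$$

Again by Jensen's inequality, slot $k$ of $v_i$ contributes at least $q_i$ times

$$a_k\langle\mathbf g_k,\mathbf z_k-\mathbf u\rangle+\frac{c_k}2\big(\|\mathbf d_k\|^2+\|\mathbf z_k-\mathbf u\|^2-\|\mathbf z_{k-1}-\mathbf u\|^2\big).$$

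Because $c_k+\nu_ia_k=c_{k+1}$ and $c_1=\nu_i$, the squared distances telescope for each worker. Dropping the nonnegative final terms leaves

$$\frac{\mu A(T')}2\big(\|\mathbf w(T')\|^2-\|\mathbf u\|^2\big)+\sum_iq_iW_i\le\frac12\sum_iq_i\nu_i\|\mathbf w^0-\mathbf u\|^2.$$

Together with Eq. (10), this proves Eq. (8). The distance bound follows from the strong convexity of $G_p$. ∎

**Lemma 2:** *(a) The rate $\gamma=1/(10h(p))$ satisfies the condition of Lemma 1.*

*(b) If $p\ge P(r)$, then $\|\nabla G_p(\mathbf w^*)\|\le\mu r$, and the minimizer of $G_p$ is within distance $r$ of $\mathbf w^*$.*

*Proof:* (a) For every nondecreasing function $g$,

$$\sum_iq_i\,g(p_i)\le\sum_{i=1}^N\beta_i\,g(\min\{p_i,p\}),\tag{11}$$

because the right side is a convex combination of the left side and $g(p)$.

We also have $4e^s\le5\cosh5s$ for $s\ge0$. This is clear if $e^s\le5/4$, and otherwise $5\cosh5s\ge\frac52(\frac54)^4e^s>4e^s$. Integrating gives $4(e^s-1)\le\sinh5s$, and hence $\nu_i\le\ell\sinh^2(p_i/h(p))$. Eqs. (3) and (11) now give $\sum_iq_i\nu_i\le\ell/(\kappa-1)=\mu$.

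(b) Write $b=b(p)$. The case $b=1$ is trivial. Since $\nabla F(\mathbf w^*)=\mathbf 0$,

$$b\,\nabla G_p(\mathbf w^*)=\sum_{i=1}^N\beta_i(\mathbb 1[p_i\le p]-b)\nabla F_i(\mathbf w^*).$$

By the Cauchy–Schwarz inequality and Eq. (2), its norm is at most $\zeta\sqrt{b(1-b)}\le b\mu r$. Strong convexity gives the second claim. ∎

**Theorem 1:** *Let $0<\epsilon<R$ and $T\ge220\,\mathcal T(\epsilon/4)$. On every instance in $\mathcal F$, FedQD stops by time $T$, and*

$$\|\mathbf w_T-\mathbf w^*\|\le4\epsilon,\qquad F(\mathbf w_T)-F(\mathbf w^*)\le1100\,\Lambda(T)\,\epsilon^2.$$

*Proof:* *1) Distance after Line 3:* We show by induction that $\|\hat{\mathbf w}-\mathbf w^*\|\le r_s$ after the block ending at $s$. For $s=0$ this holds because $r_0\ge R$.

Consider a block of length $j=s_1-s_0$, and let $\mathbf u$ minimize $G_p$. By Lemma 2(b), $\|\mathbf u-\mathbf w^*\|\le r_{s_1}/2$. The phase therefore starts within $\frac54r_{s_0}$ of $\mathbf u$. By Lemmas 1 and 2(a), it divides this distance by at least $\sinh(5j/2)\ge\frac52\,2^j$. It thus ends within $r_{s_1}/2$ of $\mathbf u$, and within $r_{s_1}$ of $\mathbf w^*$.

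In particular, $\|\hat{\mathbf w}-\mathbf w^*\|\le\epsilon$ after Line 3.

*2) Training time:* The deadlines of the blocks sum to at most $2P_S$. Within a block we have $p\le2P_s$, so $h(p)\le2H(r_s/2)$. Since $H$ is nonincreasing, Line 3 takes time at most

$$2P(\epsilon/2)+50\sum_{s=1}^SH(r_s/2)\le2P(\epsilon/2)+\frac{50}{\ln2}\sum_{s=1}^S\int_{r_s/4}^{r_s/2}H(r)\frac{dr}r\le73\,\mathcal T(\epsilon/4).$$

This is at most $T/3$, and Line 4 takes $2T/3$.

*3) Loss gap:* Let $p=T/3$ and $\Lambda'=\Lambda(p)\le9\Lambda(T)$. In Line 4,

$$\nu_i=16\ell(e^{p_i/p}-1)^2\le48\,\ell\,p_i^2/p^2.$$

By Eq. (11), $\sum_iq_i\nu_i\le48\Lambda'$, so Lemma 1 applies to the regularized losses. Take $\mathbf u=\mathbf w^*$ and put $s=\|\mathbf w_T-\hat{\mathbf w}\|$. Using $\sinh^2(1/2)\ge1/4$ and $\mu\le\Lambda'$, we get

$$G_p(\mathbf w_T)-G_p(\mathbf w^*)\le\Lambda'\big(120\epsilon^2-\tfrac{47}2s^2\big).$$

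Let $D_i=F_i(\mathbf w_T)-F_i(\mathbf w^*)-\langle\nabla F_i(\mathbf w^*),\mathbf w_T-\mathbf w^*\rangle\ge0$. Then $F(\mathbf w_T)-F(\mathbf w^*)=\sum_i\beta_iD_i$. Since $p\ge P(\epsilon/2)$, Lemma 2(b) gives

$$\sum_{i:p_i\le p}\beta_iD_i\le\sum_iq_iD_i\le G_p(\mathbf w_T)-G_p(\mathbf w^*)+\frac{\mu\epsilon}2(s+\epsilon).$$

The other workers contribute at most $\frac12(1-b(p))L(s+\epsilon)^2\le\frac12\Lambda'(s+\epsilon)^2$. Therefore

$$0\le F(\mathbf w_T)-F(\mathbf w^*)\le\Lambda'\big(121\epsilon^2+\tfrac32s\epsilon-23s^2\big)\le122\Lambda'\epsilon^2.$$

This proves the loss bound. Nonnegativity of the middle expression forces $s\le3\epsilon$, which proves the distance bound. ∎

### C. Analysis of Lower Bound

The hard instance divides the work among the workers according to the summands of Eq. (3). The next lemma shows that this division has small variance.

**Lemma 3:** *Let $\pi_i(r)=(\kappa-1)\sinh^2\big(\min\{p_i,P(r)\}/H(r)\big)$, and let $b^-$ be the data share of the workers with $p_i<P(r)$. Then*

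$$\sum_i\beta_i\pi_i(r)=1,\qquad\sum_i\beta_i(\pi_i(r)-1)^2\le\frac{b^-}{1-b^-}\le\frac{\zeta^2}{\mu^2r^2}.$$

*Proof:* The identity is Eq. (3). The workers with $p_i\ge P(r)$ all have the largest value $\pi_{max}$, so $\pi_{max}\le1/(1-b^-)$. The variance equals $\sum_i\beta_i\pi_i^2-1\le\pi_{max}-1$. The last inequality is trivial if $b^-=0$. Otherwise it follows from the minimality of $P(r)$ in Eq. (2). ∎

**Theorem 2:** *Let $0<\epsilon\le R/2$ and $0<T<\mathcal T(2\epsilon)/6$, and let every answer of $v_i$ take exactly $p_i$. For every randomized mechanism there is an instance in $\mathcal F$ on which, with probability at least $1/2$,*

$$\|\mathbf w_T-\mathbf w^*\|\ge\frac\epsilon2\quad\text{and}\quad F(\mathbf w_T)-F(\mathbf w^*)\ge\frac{\Lambda(T)\,\epsilon^2}{250}.$$

*Proof:* Assume $\mathbf w_0=\mathbf 0$, and define $\bar H(r)=\min\{H(\max\{r,\epsilon\}),8T\}$ for $r>0$. We distinguish two cases according to whether

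$$\int_\epsilon^R\bar H(r)\frac{dr}r\ge5T.\tag{12}$$

*1) The case where Eq. (12) fails:* Since $8\ln2>5$, we must have $H(2\epsilon)<8T$. Then $\bar H=H$ on $[2\epsilon,R]$, so $\int_{2\epsilon}^RH(r)\,dr/r<5T$. As $\mathcal T(2\epsilon)>6T$, it follows that $P(2\epsilon)>T$. By Eq. (3) and $\sinh s\ge s$,

$$\Lambda(T)\le\mu\big(1+H(2\epsilon)^2/T^2\big)\le65\mu.$$

Take $b^-$ from Lemma 3 with $r=2\epsilon$. In dimension one, let $F_i(w)=\frac\mu2w^2$ if $p_i<P(2\epsilon)$, and $F_i(w)=\frac\mu2\big(w\mp\frac{2\epsilon}{1-b^-}\big)^2$ otherwise. These two instances have $w^*=\pm2\epsilon$, and

$$\sum_i\beta_iF_i'(w^*)^2=\frac{4\mu^2\epsilon^2b^-}{1-b^-}\le\zeta^2.$$

They give identical answers up to time $T$. So on one of them the output is at distance at least $2\epsilon$ from $w^*$ with probability at least $1/2$. Its loss gap is then at least $2\mu\epsilon^2\ge\Lambda(T)\epsilon^2/250$.

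From now on we assume Eq. (12).

*2) The profile of the minimizer:* The map $r\mapsto\frac15\int_r^R\bar H(s)\,ds/s$ is a decreasing bijection from $(0,\infty)$ onto $\mathbb R$. Let $r(t)$ be its inverse, and put

$$\bar r(t)=\max\{r(t),\epsilon\},\qquad\xi(t)=\sqrt{\frac{5\epsilon\,r(t)}{3\bar H(\epsilon)}},\qquad\theta_i=\min\{1,p_i/T\}.$$

The slope of $\ln\xi$ is $-5/(2\bar H(r(t)))$, which is negative and nondecreasing. Thus $\xi$ is decreasing and log-convex. Bounding $\ln\xi$ below by its supporting line at $t$ gives

$$\xi(t-s)-2\xi(t)+\xi(t+s)\ge4\sinh^2\Big(\frac{5s}{4\bar H(r(t))}\Big)\xi(t).\tag{13}$$

Under the change of variables $r=r(t)$, the measure $\xi^2dt$ becomes $\frac\epsilon3\frac{\bar H(r)}{\bar H(\epsilon)}dr$. This is at most $\frac\epsilon3dr$, with equality for $r\le\epsilon$. By Eq. (12), $r(T_0)=\epsilon$ for some $T_0\ge T$. Consequently,

$$\int_0^\infty\xi^2dt\le\frac{\epsilon R}3,\qquad\int_0^\infty\frac{\xi^2}{\bar r^2}dt\le\frac23,\qquad\int_T^\infty\xi^2dt\ge\frac{\epsilon^2}3.$$

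Since $\xi$ decreases and $\bar H(\epsilon)\le8T$, we also have

$$\int_T^{T+p_i}\xi^2dt\ge\int_{T_0}^{T_0+p_i}\xi^2dt\ge\frac{\epsilon^2}3\big(1-e^{-5\theta_i/8}\big)>0.15\,\theta_i\epsilon^2.$$

For a step $\Delta>0$, let $m_i=\lfloor p_i/\Delta\rfloor$, $k_T=\lfloor T/\Delta\rfloor$, and $\xi_k=\sqrt\Delta\,\xi(k\Delta)$ for $k\in\mathbb Z$. The integrands above are continuous with exponential tails, so their Riemann sums converge. We can therefore fix a small $\Delta$ and a large $n\ge k_T+m_N$ such that $m_i\Delta\ge0.9p_i$ for all $i$, and

$$\sum_{k=1}^n\xi_k^2\le R^2,\qquad\sum_{k=1}^n\frac{\xi_k^2}{\bar r(k\Delta)^2}\le\frac34,\tag{14}$$

$$\sum_{k=k_T+1}^n\xi_k^2\ge0.32\,\epsilon^2,\qquad\sum_{k=k_T+1}^{k_T+m_i}\xi_k^2\ge0.15\,\theta_i\epsilon^2.\tag{15}$$

*3) The chains:* Let $\omega=\min\{\mu,\ell\}/20$, $\mu'=\mu+\omega$ and $c=2\ell/9$. Put $\pi_{i,k}=\pi_i(\bar r(k\Delta))$ and $e_{i,k}=\xi_{k-m_i}-\xi_k>0$. Apply Eq. (13) with $s=m_i\Delta$, and use $\sinh(9y/8)\ge\frac98\sinh y$ for $y\ge0$. This yields

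$$e_{i,k}-e_{i,k+m_i}\ge\frac{5\pi_{i,k}\xi_k}{\kappa-1}.$$

Summing along $k,k+m_i,k+2m_i,\dots$ and using $\mu'\le1.05\mu$, we obtain

$$\Phi_{i,k}:=\mu'\sum_{j\ge0:\ k+jm_i\le n}\pi_{i,k+jm_i}\,\xi_{k+jm_i}\le0.21\,\ell\,e_{i,k}<c\,e_{i,k}.$$

Choose $0<\vartheta\le\xi_n/10$ such that $\Phi_{i,k}\le c(e_{i,k}-2\vartheta)$ for all $i$ and $1\le k\le n$. Define $\psi$ and $\varphi_{i,k}$ by $\psi(0)=\varphi_{i,k}(0)=0$ and

$$\psi'(s)=c\min\{s_+,\xi_0\},\qquad\varphi_{i,k}'(s)=\min\{c(s-2\vartheta)_+,\Phi_{i,k}\}+\psi'(s-e_{i,k}).$$

The first summand increases only to the left of $e_{i,k}$, and the second only to the right. Hence $\varphi_{i,k}'$ is nondecreasing, bounded and $c$-Lipschitz. Moreover, $\varphi_{i,k}$ vanishes on $(-\infty,2\vartheta]$, and $\varphi_{i,k}'(e_{i,k})=\Phi_{i,k}$.

For $\mathbf z\in\mathbb R^n$, let

$$C_i(\mathbf z)=\sum_{k=1}^n\varphi_{i,k}(z_{k-m_i}-z_k),$$

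where $z_j$ denotes the constant $\xi_j$ if $j\le0$. We call the $k$th summand *link $k$*. The function $C_i$ is convex, Lipschitz and $4c$-smooth. At $\boldsymbol\xi=(\xi_1,\dots,\xi_n)$,

$$\partial_kC_i(\boldsymbol\xi)=\Phi_{i,k+m_i}-\Phi_{i,k}=-\mu'\pi_{i,k}\xi_k.\tag{16}$$

*4) The local losses:* Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For a matrix $U\in\mathbb R^{d\times n}$ with orthonormal columns $\mathbf u_1,\dots,\mathbf u_n$, define

$$F_i(\mathbf w)=\frac{\mu'}2\|\mathbf w\|^2+\chi(\|\mathbf w\|/B)\,C_i(U^\top\mathbf w).$$

The gradient of $F_i$ is Lipschitz, so its Hessian exists almost everywhere. Since $C_i$ is Lipschitz, the Hessian terms containing derivatives of $\chi$ have norm $O(1/B)$, uniformly in $d$ and $U$. Fix $B\ge R+\sqrt{2\kappa}\,\epsilon$ so large that this norm is at most $\omega$. The eigenvalues of the Hessian then lie between $\mu'-\omega=\mu$ and $\mu'+4c+\omega\le L$. So Assumptions 1 and 2 hold.

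By Eq. (16),

$$\nabla F_i(U\boldsymbol\xi)=\mu'\sum_{k=1}^n(1-\pi_{i,k})\,\xi_k\mathbf u_k.$$

Lemma 3 shows that $\mathbf w^*=U\boldsymbol\xi$. Together with Eq. (14), it also gives $\|\mathbf w^*\|\le R$ and

$$\sum_i\beta_i\|\nabla F_i(\mathbf w^*)\|^2\le\frac34\Big(\frac{\mu'}\mu\Big)^2\zeta^2\le\zeta^2.$$

Hence the instance belongs to $\mathcal F$ for every $U$.

*5) The information available to the server:* Draw $U$ uniformly at random. Consider an auxiliary run in which a request sent to $v_i$ at time $t$ is answered after deleting all links $k$ with $(k-m_i)\Delta>t$. The answer arrives at time $t+p_i$ and involves only columns $\mathbf u_k$ with $k\Delta\le t+p_i$. So everything the server does before time $k\Delta$ is determined by its random seed and $\mathbf u_1,\dots,\mathbf u_{k-1}$.

Given these, $\mathbf u_k$ is uniform on the unit sphere of a subspace of dimension greater than $d-n$. For any point $\mathbf y$ that they determine, with $\|\mathbf y\|\le2B$, Chebyshev's inequality gives

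$$\Pr\big[|\langle\mathbf u_k,\mathbf y\rangle|\ge\vartheta\big]\le\frac{4B^2}{\vartheta^2(d-n)}.$$

Apply this to each request that is sent before time $k\Delta$ and not aborted before that time. Apply it also to the output if $k>k_T$. For each $k$ there are at most $1+\sum_i(1+T/p_i)$ such points. For large $d$, a union bound shows that, with probability at least $1/2$, every such point of norm at most $2B$ satisfies $|\langle\mathbf u_k,\mathbf y\rangle|<\vartheta$, simultaneously for all $k$.

On this event every answer of the auxiliary run is correct. Indeed, either the cutoff vanishes near the query, or every deleted link has argument less than $2\vartheta$. So the auxiliary and true runs coincide. By averaging, there is a fixed $U$ for which, with probability at least $1/2$,

$$\|\mathbf w_T\|>2B\quad\text{or}\quad|\langle\mathbf u_k,\mathbf w_T\rangle|<\vartheta\ \text{ for all }k>k_T.\tag{17}$$

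*6) The error:* Assume Eq. (17). If $\|\mathbf w_T\|>B$, the distance to $\mathbf w^*$ is at least $\sqrt{2\kappa}\,\epsilon$. The loss gap is then at least $L\epsilon^2\ge\Lambda(T)\epsilon^2$, and we are done.

Otherwise let $\mathbf z=U^\top\mathbf w_T$. Then $\xi_k-z_k\ge0.9\xi_k$ for $k>k_T$, and Eq. (15) gives $\|\mathbf w_T-\mathbf w^*\|^2\ge\epsilon^2/4$.

The cutoff equals $1$ at both $\mathbf w_T$ and $\mathbf w^*$. Subtract from each term of $F$ its linearization at $\mathbf w^*$. The parts of the links other than $\psi$ are convex and leave nonnegative remainders. Therefore

$$F(\mathbf w_T)-F(\mathbf w^*)\ge\frac{\mu\epsilon^2}8+\sum_i\beta_i\sum_{k=1}^n\psi(z_{k-m_i}-z_k-e_{i,k}).\tag{18}$$

Fix $i$ and $k\in\{k_T+1,\dots,k_T+m_i\}$. The links $k,k-m_i,k-2m_i,\dots$ with positive index form a path of length $l\le k_T/m_i+2\le3.2/\theta_i$. Along this path, the arguments of $\psi$ sum to $\xi_k-z_k\ge0.9\xi_k$. Since $\psi$ is convex and nondecreasing, the path contributes at least

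$$l\,\psi(0.9\xi_k/l)=\frac{0.81\,c\,\xi_k^2}{2l}\ge\frac{0.09\,\ell\,\theta_i\,\xi_k^2}{3.2}.$$

These $m_i$ paths are disjoint. By Eq. (15), the inner sum in Eq. (18) is at least $\ell\theta_i^2\epsilon^2/250$. Since $\Lambda(T)=\mu+\ell\sum_i\beta_i\theta_i^2$, the theorem follows. ∎

### D. Discussions

The two theorems solve **P1** up to constants, once the time budget allows a constant reduction of the initial distance.

**Corollary 1:** *Let $\epsilon_*(T)=\inf\{\epsilon\in(0,R]:\mathcal T(\epsilon)\le T\}$. If $T\ge220\,\mathcal T(R/8)$, then*

$$\frac{\Lambda(T)\,\epsilon_*(6T)^2}{2000}\le E(T)\le17600\,\Lambda(T)\,\epsilon_*(T/220)^2.$$

*Proof:* Let $2\epsilon$ increase to $\epsilon_*(6T)$ in Theorem 2, and let $\epsilon/4$ decrease to $\epsilon_*(T/220)$ in Theorem 1. ∎

The next corollary has the form of Eq. (1) and needs no knowledge of $\zeta$ or $R$.

**Corollary 2:** *Alg. 2 and its time requirement depend on $(\zeta,R,\epsilon)$ only through $\phi=\epsilon/R$ and $\sigma=\mu\epsilon/\zeta$. For any choice of $\phi\in(0,1)$ and $\sigma>0$, and any $T$ meeting that requirement, Assumptions 1 and 2 alone imply*

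$$F(\mathbf w_T)-F(\mathbf w^*)\le1100\,\Lambda(T)\Big(\phi^2\|\mathbf w_0-\mathbf w^*\|^2+\frac{\sigma^2}{\mu^2}\sum_i\beta_i\|\nabla F_i(\mathbf w^*)\|^2\Big).$$

*Proof:* The first claim follows from Eqs. (2) and (4). For the second, take any $\epsilon$ whose square exceeds the quantity in parentheses. Then apply Theorem 1 with $R=\epsilon/\phi$ and $\zeta=\mu\epsilon/\sigma$. ∎

Thus $\phi$ sets the contraction and $\sigma$ sets the residual error. By Theorem 2, the time spent on each pair $(\phi,\sigma)$ is optimal up to constant rescalings.

**Corollary 3:** *(a) We have $h(p)\le p/\operatorname{artanh}(\kappa^{-1/2})\le p\sqrt\kappa$, and the first inequality is an equality at $p=p_1$. For $\zeta=0$, $\kappa\ge2$ and $\epsilon\le R/2$, it follows that $\mathcal T(\epsilon)=\Theta(p_1\sqrt\kappa\ln(R/\epsilon))$.*

*(b) If $(\kappa-1)\beta_N\ge1$, then*

$$h(p)=\Theta\Big(\sqrt{\kappa\sum\nolimits_i\beta_i\min\{p_i,p\}^2}\Big).$$

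*Proof:* Part (a) follows from Eq. (3), because $(\kappa-1)\sinh^2s=1$ at $s=\operatorname{artanh}(\kappa^{-1/2})$. In part (b), the $N$th summand of Eq. (3) forces every hyperbolic sine there to be at most $1$. In that range, $s\le\sinh s\le1.14s$. ∎

*Example:* Let $\beta_i=1/N$, $p_i=N/(N+1-i)$, $\kappa\ge N+1$ and $\zeta=\mu R$. Then $h(p)=\Theta(\sqrt{\kappa p})$ for $1\le p\le N$, and $P(r)=\Theta(R^2/r^2)$ for $R/\sqrt N\le r\le R$. Hence

$$\mathcal T(\epsilon)=\Theta(\sqrt\kappa\,R/\epsilon)\qquad\text{for }R/\sqrt N\le\epsilon\le R/2.$$

The bound for synchronous acceleration with all workers is $\tilde O(N\sqrt\kappa)$. Restricting it to our growing sets of workers gives $\tilde O(\sqrt\kappa R^2/\epsilon^2)$. By Theorem 2 with $\zeta=\infty$, any guarantee that ignores $\zeta$ needs time $\Omega(\sqrt{N\kappa})$ once $\epsilon\le R/16$.

*Remark 1:* The aggregation rule of FedSA has to be changed, since Eq. (1) can fail for unequal data sizes. Take $N=2$, $M=1$, $\beta=(\frac23,\frac13)$, $F_1=\frac12w^2$ and $F_2=\frac12(w-1)^2$. Let the workers arrive alternately, so that both learning rates equal $\lambda$. FedSA then alternates the updates

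$$w_k=\tfrac13w_{k-1}+\tfrac23(1-\lambda)w_{k-2},\qquad w_k=\tfrac23w_{k-1}+\tfrac13\big((1-\lambda)w_{k-2}+\lambda\big).$$

For $0<\lambda<1$, two rounds form a contraction in the maximum norm. The limit cycle is $\frac1{5+2\lambda},\frac{1+2\lambda}{5+2\lambda}$, whereas $w^*=\frac13$. As $\lambda\to0$, the limiting loss gap tends to $2/225$ while $\delta\to0$. None of our proofs uses Eq. (1).

## IV. Extension

### A. Extending to the Round Model

Suppose that time is counted in rounds and that the server reaches a worker only in rounds where it participates. Let $v_i$ participate at least once in any $1+\tau_i$ consecutive rounds, with $\tau_i\le\tau_{max}$. The arrival order is otherwise arbitrary.

A request is delivered at one participation and answered at the next. So Theorem 1 applies with $p_i=2(1+\tau_i)$. A single phase with all workers already gives the following bound, by Lemmas 1 and 2(a) and strong convexity. For $K>p_N$,

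$$F(\mathbf w_K)-F(\mathbf w^*)\le\frac{F(\mathbf w_0)-F(\mathbf w^*)}{\sinh^2\big((K-p_N)/(10h(p_N))\big)}.$$

There is no residual error. By Corollary 3(a), the asymptotic decay exponent per round is at least $1/(10\sqrt\kappa(1+\tau_{max}))$. In Eq. (1), we have $2\lambda(\mu-\tilde\eta L^2)\le1/(2\kappa^2)$, so the exponent $-\ln\rho$ is at most $\alpha\tilde\beta/(\kappa^2(1+\tau_{max}))$.

### B. Extending to Limited Communication

Very fast workers need not run at full speed. In Line 3 of Alg. 2, use the slot lengths $\max\{p_i,h(p)/\sqrt\kappa\}$, halve $\gamma$ and double the duration. The slot lengths are still at most $p$. The proof of Lemma 2(a) gives

$$\nu_i\le\frac\ell4\Big(\sinh^2\frac{p_i}{h(p)}+\sinh^2\frac1{\sqrt\kappa}\Big),$$

so $\sum_iq_i\nu_i\le\mu/2$. In Line 4, use the slot lengths $\max\{p_i,p/\sqrt\kappa\}$. The condition $\sum_iq_i\nu_i\le48\Lambda(p)$ still holds because $\ell/\kappa\le\mu$.

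Theorem 1 therefore holds with $440$ in place of $220$, and each worker receives $O(\sqrt\kappa\,\lceil\log_2(R/\epsilon)\rceil)$ requests. This is the same order as for synchronous acceleration.

## V. Conclusion

We determined how worker speeds, data sizes and the degree of Non-IID together fix the optimal error of semi-asynchronous FL with smooth, strongly convex local losses. FedQD attains this error in both distance and loss, and no randomized mechanism does better beyond constant factors in time and accuracy.

The results assume one exact gradient per request, known $\mu$ and $L$, and known bounds on the preparation times. The lower bound uses high-dimensional instances, and we have not optimized the constants. We leave open the corresponding trade-off for stochastic gradients and for several local steps per request.

## References

[1] Q. Ma, Y. Xu, H. Xu, Z. Jiang, L. Huang, and H. Huang, "FedSA: A semi-asynchronous federated learning mechanism in heterogeneous edge computing," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 12, 2021.

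[2] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Springer, 2004.

[3] B. Woodworth, K. K. Patel, and N. Srebro, "Minibatch vs local SGD for heterogeneous distributed learning," in *Proc. NeurIPS*, 2020.

[4] K. Mishchenko, F. Iutzeler, J. Malick, and M.-R. Amini, "A delay-tolerant proximal-gradient algorithm for distributed learning," in *Proc. ICML*, 2018.

[5] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," in *Proc. NeurIPS*, 2023.

[6] A. Tyurin, "Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult," 2026, *arXiv:2609.17483*.

[7] A. Mahran, A. Maranjyan, and P. Richtárik, "Rescaled asynchronous SGD: Optimal distributed optimization under data and system heterogeneity," 2026, *arXiv:2605.13434*.

[8] A. Reisizadeh, I. Tziotis, H. Hassani, A. Mokhtari, and R. Pedarsani, "Straggler-resilient federated learning: Leveraging the interplay between statistical accuracy and system heterogeneity," 2020, *arXiv:2012.14453*.

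[9] G. Lan and Y. Ouyang, "Accelerated gradient sliding for structured convex optimization," *Comput. Optim. Appl.*, vol. 82, 2022.

[10] J. Zhang and P. Jaillet, "Multi-timescale primal dual hybrid gradient with application to distributed optimization," 2025, *arXiv:2506.15387*.

[11] P. Tseng, "On accelerated proximal gradient methods for convex-concave optimization," manuscript, 2008.

[12] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NeurIPS*, 2016.

[13] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[14] K. Mishchenko, F. Bach, M. Even, and B. Woodworth, "Asynchronous SGD beats minibatch SGD under arbitrary delays," in *Proc. NeurIPS*, 2022.
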